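# A short proof of the convergence rates of the Interior Bregman Gradient Method for Vector Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Tang and Yang analyzed an interior Bregman gradient method for relatively smooth vector optimization problems (VOPs). They obtained the rate $\mathcal O(1/k)$ under convexity, and linear rates under relative strong convexity or a vector Bregman-PL inequality. Their analysis scalarizes each step by a dual weight that changes with the iteration. We measure all steps with one fixed concave function instead. The objective gaps then telescope, and a single Lyapunov inequality with no error term gives weak efficiency, convergence of the iterates, and the convex and strongly convex rates. Neither a minimax theorem nor a quasi-Fejér lemma is needed. All the original constants and stepsizes are retained, and linear convergence extends to the whole stepsize range.

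**Keywords** Vector optimization · Bregman distance · Relative smoothness · Lyapunov function · Linear convergence

**Mathematics Subject Classification** 65K05 · 90C25 · 90C29

## 1 Introduction

Order $\mathbb R^m$ by a pointed closed convex cone $C$ that has interior points: write $z\preceq_C z'$ when $z'-z\in C$, and $z\prec_C z'$ when $z'-z\in\operatorname{int}C$. We study the problem

$$\min_{x\in\Omega}F(x).\tag{VOP}$$

Here $\Omega\subset\mathbb R^n$ is a closed convex set with interior points, and $F:\Omega\to\mathbb R^m$ is continuous on $\Omega$ and differentiable on $\operatorname{int}\Omega$.

Descent methods for (VOP) require no weights to be fixed in advance. Steepest descent was developed by Fliege and Svaiter [2] for $C=\mathbb R^m_+$, and by Graña Drummond and Svaiter [3] for general cones. Rates for multiobjective gradient and proximal gradient methods with Lipschitz gradients appear in [4, 5].

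For a single objective, Bauschke, Bolte and Teboulle [6] and Lu, Freund and Nesterov [7] replaced the Lipschitz condition by $L$-smoothness relative to a kernel $\omega$. The analysis in [6] allows a stepsize $1/\ell$ with $\ell>L/(1+\alpha)$, where $\alpha$ is the symmetry coefficient of $\omega$. Zhou, Liang and Shen [8] shortened the scalar analysis by a reduction to the proximal point method. Their reduction needs convexity of $\ell\omega-F$, so it does not cover the long steps $\ell<L$ in general.

A multiobjective Bregman proximal gradient method was proposed by K. Chen, Fukuda and Yamashita [9]. J. Chen, Tang and Yang [1] treated general cones and all $\ell>L/(1+\alpha)$. Their main result [1, Theorem 4] concerns relatively strongly convex objectives. It gives convergence to a weakly efficient point and, for $\ell\ge L$, a linear rate in Bregman distance.

The proof in [1] extracts a weight at each step from Sion's minimax theorem and derives an inequality for that weight. It then averages the weights to prove weak efficiency, and controls the long-step error by a quasi-Fejér lemma. Step-dependent weights also underlie the Euclidean proofs in [5] and the later majorization-minimization analysis [10]. We show that these stages can be dropped. Specifically:

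- We prove one Lyapunov inequality (Lemma 3), valid for short and long steps and for boundary comparison points. It uses no dual weights.
- We deduce [1, Theorem 4] in full (Theorem 3), together with a linear rate for $L/(1+\alpha)<\ell<L$.
- We recover the remaining convergence results [1, Theorems 2, 3 and 5] as Theorems 1, 2 and 4. No result of [1] is used.

The ingredients have precedents. Inequality (7) is the three-point property of Chen and Teboulle [11], and working directly with a max-type model follows Nesterov [12, Sect. 2.3]. Energies built from the smallest objective gap are used for accelerated multiobjective methods in [13–15]. For $C=\mathbb R^m_+$, the Euclidean kernel and short steps, Lemma 3 follows from [5, Lemma 5.2]; see also [16]. Both of these use weights. The proof of Theorem 4 is that of [1, 5] with one extra constant. Our contribution is to combine these ideas so that the objective gap absorbs the long-step error.

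Sect. 2 fixes the setting, and Sect. 3 gives the estimates for the merit functions. The convergence theorems are proved in Sect. 4, and Sect. 5 concludes.

## 2 Preliminaries

### 2.1 Notations

- $JF(x)$ is the Jacobian of $F$ at $x$.
- $C^*=\{c:\langle c,z\rangle\ge0\text{ for all }z\in C\}$.
- $G=\operatorname{conv}\{c\in C^*:\|c\|=1\}$, a compact convex set.
- $\psi(z)=\min_{c\in G}\langle c,z\rangle$.
- $e\in\operatorname{int}C$ is a fixed vector, scaled so that $\max_{c\in G}\langle c,e\rangle=1$. Thus $\psi(-e)=-1$.
- $\delta=\psi(e)>0$.

### 2.2 Vector optimization

The function $\psi$ is Lipschitz, positively homogeneous and superadditive, hence concave. As in [3], it describes the order:

$$z\in C\iff\psi(z)\ge0,\qquad z\in\operatorname{int}C\iff\psi(z)>0.\tag{1}$$

In particular, $\psi$ is monotone: $z\preceq_C z'$ implies $\psi(z)\le\psi(z')$.

**Definition 1.** A point $x\in\Omega$ is *weakly efficient* if no $y\in\Omega$ satisfies $F(y)\prec_C F(x)$. A point $x\in\Omega$ at which $F$ is differentiable is *$C$-stationary* if no $y\in\Omega$ satisfies $JF(x)(y-x)\prec_C0$.

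### 2.3 Relative smoothness and relative strong convexity

As in [1], $\omega:\mathbb R^n\to(-\infty,+\infty]$ is a supercoercive Legendre function with $\operatorname{cl}(\operatorname{dom}\omega)=\Omega$. This means that:

- $\omega$ is proper, closed and convex, and $\omega(y)/\|y\|\to\infty$ as $\|y\|\to\infty$;
- $\omega$ is differentiable and strictly convex on $\operatorname{int}(\operatorname{dom}\omega)=\operatorname{int}\Omega$;
- $\|\nabla\omega\|\to\infty$ along interior sequences that converge to a boundary point.

For $x\in\operatorname{int}\Omega$ and $y\in\mathbb R^n$, the Bregman distance is

$$D(y,x)=\omega(y)-\omega(x)-\langle\nabla\omega(x),y-x\rangle\in[0,+\infty].$$

It is finite exactly when $y\in\operatorname{dom}\omega$, and $D(x+td,x)=o(t)$ as $t\downarrow0$ for each $d\in\mathbb R^n$. The symmetry coefficient [6] is

$$\alpha=\inf\left\{\frac{D(x,y)}{D(y,x)}:x,y\in\operatorname{int}\Omega,\ x\ne y\right\}\in[0,1].$$

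**Definition 2** [1]. Let $L>0$ and $\mu\ge0$. Relative to $\omega$, the map $F$ is *$(L,C,e)$-smooth* if

$$F(y)\preceq_C F(x)+JF(x)(y-x)+LD(y,x)e\qquad\forall x,y\in\operatorname{int}\Omega,\tag{2}$$

and *$(\mu,C,e)$-strongly convex* if

$$F(x)+JF(x)(y-x)+\mu D(y,x)e\preceq_C F(y)\qquad\forall x,y\in\operatorname{int}\Omega.\tag{3}$$

The case $\mu=0$ of (3) is the first-order form of *$C$-convexity*.

We use three textbook facts from [17].

- **(R1)** If $g$ is finite and convex on $\mathbb R^n$, then $\partial(\omega+g)=\partial\omega+\partial g$ (Theorem 23.8).
- **(R2)** The set $\partial\omega(y)$ is empty for $y\notin\operatorname{int}\Omega$ (Theorem 26.1).
- **(R3)** A differentiable convex function on an open convex set has a continuous gradient (Corollary 25.5.1).

The first two only serve to keep the iterates in the interior. The third is used only for stationarity in the nonconvex case.

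## 3 Merit Functions for VOPs

Define the objective gap and its linearization by

$$u(x,y)=\psi\big(F(x)-F(y)\big),\qquad w(x,y)=\psi\big(JF(x)(x-y)\big).$$

For $\ell>0$, the merit functions of [1] are

$$u_0(x)=\sup_{y\in\Omega}u(x,y),\qquad v_\ell(x)=\sup_{y\in\Omega}\{w(x,y)-\ell D(y,x)\}.$$

### 3.1 Properties of merit functions

**Proposition 1.**

(i) For $x,y,z\in\Omega$,
$$u(x,z)+u(z,y)\le u(x,y).\tag{4}$$

(ii) If (2) holds, then for $x,y\in\operatorname{int}\Omega$,
$$w(x,y)\le u(x,y)+LD(y,x).\tag{5}$$

(iii) If (3) holds, then for $x\in\operatorname{int}\Omega$ and $y\in\operatorname{dom}\omega$,
$$u(x,y)+\delta\mu D(y,x)\le w(x,y).\tag{6}$$
If moreover $\mu>0$, then $\operatorname{dom}\omega=\Omega$.

*Proof.* Assertion (i) is the superadditivity of $\psi$. Rewrite (2) and (3) as

$$JF(x)(x-y)-LD(y,x)e\preceq_C F(x)-F(y),$$
$$F(x)-F(y)+\mu D(y,x)e\preceq_C JF(x)(x-y).$$

Applying $\psi$ gives (5), and (6) for interior $y$. Any $y\in\Omega$ is a limit of interior points. Since $u(x,\cdot)$ and $w(x,\cdot)$ are continuous and $D(\cdot,x)$ is lower semicontinuous, (6) passes to the limit. When $\mu>0$, this also forces $D(y,x)<\infty$. $\square$

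The next lemma contains all that we need about the subproblem.

**Lemma 1.** Let $x\in\operatorname{int}\Omega$. The supremum defining $v_\ell(x)$ is attained at a unique point $x^+=V_\ell(x)$. This point lies in $\operatorname{int}\Omega$, and

$$w(x,y)-\ell D(y,x)+\ell D(y,x^+)\le v_\ell(x)\qquad\forall y\in\operatorname{dom}\omega.\tag{7}$$

Equality holds at $y=x$, that is,

$$v_\ell(x)=\ell D(x,x^+).\tag{8}$$

*Proof.* The function $D(\cdot,x)-w(x,\cdot)/\ell$ is $\omega$ plus a Lipschitz convex function. It is therefore closed and coercive, and has a minimizer $x^+$. By (R1), $\partial\omega(x^+)\neq\emptyset$. By (R2), $x^+\in\operatorname{int}\Omega$.

Let $h(y)$ be the left side of (7). The two terms $\omega(y)$ cancel, so $h$ is $w(x,\cdot)$ plus an affine function. It is thus defined and concave on all of $\mathbb R^n$, and $h(x^+)=v_\ell(x)$. For $y\in\mathbb R^n$ and small $t>0$, put $y_t=x^++t(y-x^+)$. Concavity and the definition of $v_\ell$ give

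$$t\big(h(y)-v_\ell(x)\big)\le h(y_t)-v_\ell(x)\le\ell D(y_t,x^+)=o(t).$$

Hence $h\le v_\ell(x)$ on $\mathbb R^n$, which proves (7). Any maximizer $y$ of the subproblem is interior and satisfies $D(y,x^+)=0$ by (7), so $y=x^+$.

Finally, $t\mapsto h(x+t(x^+-x))$ is affine on $[0,\infty)$ by the homogeneity of $\psi$. It has a maximum at $t=1$, so it is constant. This gives (8). $\square$

**Remark 1.** Both proofs remain valid when $\psi$ is replaced by $\langle c,\cdot\rangle$ with $c\in G$, because this function is linear and monotone and $\delta\le\langle c,e\rangle\le1$.

### 3.2 Vector Bregman-PL inequality

**Definition 3** [1]. The *vector Bregman-PL inequality* holds at $\ell$, with constant $\tau(\ell)>0$, if $u_0(x)\le\tau(\ell)v_\ell(x)$ for all $x\in\operatorname{int}\Omega$.

In [1] this is required for every $\ell>0$. We need it only for the value used by the method.

## 4 Interior Bregman Gradient Method for VOPs

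> **Algorithm 1** [1]. Choose $x^0\in\operatorname{int}\Omega$ and $\ell>0$. For $k=0,1,\dots$, set $x^{k+1}=V_\ell(x^k)$.

By Lemma 1, the iterates exist and lie in $\operatorname{int}\Omega$. If $x^{k+1}=x^k$, the sequence is constant from then on, so finite termination needs no separate treatment.

**Throughout this section, $F$ satisfies (2), and**

$$\ell>\frac{L}{1+\alpha}\quad\text{or}\quad\ell\ge L.\tag{9}$$

Put

$$d_k=D(x^{k+1},x^k),\qquad\gamma=(1+\alpha)\ell-L\ge0,\qquad\kappa=\begin{cases}1,&\ell\ge L,\\ 1+(L-\ell)/\gamma,&\ell<L.\end{cases}$$

The first alternative in (9) says that $\gamma>0$. It is the one assumed in [1, Theorems 2–4].

**Lemma 2 (Sufficient descent).** For all $k\geq 0$ and $y\in\Omega$,

$$\gamma d_k\le u(x^k,x^{k+1})\le u(x^k,y)-u(x^{k+1},y),\tag{10}$$

$$v_\ell(x^k)\le\kappa\big(u(x^k,y)-u(x^{k+1},y)\big).\tag{11}$$

*Proof.* By (8), the definition of $\alpha$, and (5),

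$$\alpha\ell d_k\le v_\ell(x^k)=w(x^k,x^{k+1})-\ell d_k\le u(x^k,x^{k+1})+(L-\ell)d_k.$$

The two ends of this chain, together with (4), give (10). To obtain (11), drop the last term if $\ell\ge L$, and bound it by (10) if $\ell<L$. $\square$

We begin with the statements that require no convexity.

**Theorem 1.** Suppose that $\{x\in\Omega:F(x)\preceq_C F(x^0)\}$ is bounded. Then:

(i) The sequence $\{x^k\}$ is bounded, and $F(x^k)$ converges to a vector $F^*$ with $F^*\preceq_C F(x^{k+1})\preceq_C F(x^k)$ for all $k$.

(ii) If $\gamma>0$, then $\sum_k d_k<\infty$.

(iii) Every accumulation point in $\operatorname{int}\Omega$ is $C$-stationary. If $\nabla\omega$ is Lipschitz on $\operatorname{int}\Omega$, then all accumulation points are $C$-stationary.

(iv) For $k\ge1$,
$$\min_{0\le p<k}v_\ell(x^p)\le\frac{\kappa\,\psi(F(x^0)-F^*)}{k}.$$
If $\alpha\gamma>0$, the bound also holds with $\ell/(\alpha\gamma)$ in place of $\kappa$.

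*Proof.* (i) By (10) and (1), $F(x^{k+1})\preceq_C F(x^k)$, so the iterates are bounded. Since $C$ is closed, every accumulation point $x^*$ satisfies $F(x^*)\preceq_C F(x^k)$ for all $k$. The values of $F$ at two accumulation points therefore dominate each other, and they coincide because $C$ is pointed. This common value is the limit $F^*$.

(ii), (iv) Sum (10) and (11) with $y=x^*$, and use $u(x^k,x^*)\ge0$:

$$\sum_k\gamma d_k\le\psi(F(x^0)-F^*),\qquad\sum_kv_\ell(x^k)\le\kappa\,\psi(F(x^0)-F^*).$$

This gives (ii) and the first bound in (iv). The second bound follows because $\alpha v_\ell(x^k)\le\ell d_k$ by (8).

(iii) For $c\in C^*$, the function $L\langle c,e\rangle\omega-\langle c,F\rangle$ is convex on $\operatorname{int}\Omega$ by (2). Since $C$ is pointed, $C^*$ spans $\mathbb R^m$. Hence (R3) shows that $\nabla\omega$ and $JF$ are continuous on $\operatorname{int}\Omega$.

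Let $x^*$ be an interior accumulation point. For $y\in\operatorname{int}\Omega$ we have $w(x^k,y)-\ell D(y,x^k)\le v_\ell(x^k)\to0$, so $w(x^*,y)\le\ell D(y,x^*)$. Taking $y=x^*+t(z-x^*)$ with $z\in\Omega$ gives $t\,w(x^*,z)\le o(t)$. Thus $w(x^*,z)\le0$ for all $z\in\Omega$, which is $C$-stationarity by (1).

If $\nabla\omega$ is Lipschitz, it cannot blow up at a boundary point. Then $\Omega$ has no boundary, and every accumulation point is interior. $\square$

### 4.1 Strong convergence

For $y\in\operatorname{dom}\omega$, define the energy

$$E_k(y)=\kappa\,u(x^k,y)+\ell D(y,x^k).$$

**Lemma 3 (Lyapunov inequality).** If (3) holds with $\mu\ge0$, then for all $k\geq 0$ and $y\in\operatorname{dom}\omega$,

$$u(x^k,y)+\delta\mu D(y,x^k)\le E_k(y)-E_{k+1}(y).\tag{12}$$

*Proof.* Apply (6), (7) and (11) in turn:

$$\begin{aligned}u(x^k,y)+\delta\mu D(y,x^k)&\le w(x^k,y)\\&\le v_\ell(x^k)+\ell D(y,x^k)-\ell D(y,x^{k+1})\\&\le E_k(y)-E_{k+1}(y).\qquad\square\end{aligned}$$

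For convergence of the whole sequence we use the same condition as [1, Assumption 2], which comes from [6].

**Assumption 1.** For $x\in\Omega$ and $\{z^k\}\subset\operatorname{int}\Omega$, one has $z^k\to x$ if and only if $D(x,z^k)\to0$.

The sublinear bound of [1] is stated in terms of weights, so we define them in order to recover it. Call $c^p\in G$ a *weight for step $p$* if $x^{p+1}$ maximizes $\langle c^p,JF(x^p)(x^p-y)\rangle-\ell D(y,x^p)$ over $y\in\Omega$. The vectors $c_\ell(x^p)$ of [1] have this property by definition. Weights are used only in part (iii) below.

**Theorem 2.** Suppose that the hypothesis of Theorem 1 holds and that $F$ is $C$-convex. Let $x^*$ be any accumulation point of $\{x^k\}$. Then:

(i) For $k\ge1$ and $y\in\operatorname{dom}\omega$,
$$u(x^k,y)\le\frac{\ell D(y,x^0)+(\kappa-1)u(x^0,y)}{k+\kappa-1}.$$

(ii) The point $x^*$ is weakly efficient. Under Assumption 1, $x^k\to x^*$.

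(iii) For $k\geq1$ and any weights $c^0,\dots,c^{k-1}$ with mean $\bar c$,
$$\langle\bar c,F(x^k)-F^*\rangle\le\frac{\ell D(x^*,x^0)+(L-\ell)\sum_{p<k}d_p}{k}.$$
If $\ell\ge L$, the right side is at most $\ell D(x^*,x^0)/k$.

*Proof.* (i) By (10), $u(x^p,y)$ is nonincreasing in $p$. Summing (12) with $\mu=0$ gives

$$u(x^0,y)+(k-1)u(x^k,y)\le E_0(y)-E_k(y)\le E_0(y)-\kappa\,u(x^k,y),$$

which rearranges to (i).

(ii) Letting $k\to\infty$ in (i) gives $u(x^*,y)\le0$ for $y\in\operatorname{dom}\omega$, and by continuity for all $y\in\Omega$. By (1), $x^*$ is weakly efficient.

Under Assumption 1, $D(x^*,x^k)\to0$ along a subsequence. In particular, $x^*\in\operatorname{dom}\omega$. Since $0\le u(x^k,x^*)\to0$, the energy $E_k(x^*)$ tends to $0$ along that subsequence, and it is nonincreasing by (12). Hence $\ell D(x^*,x^k)\le E_k(x^*)\to0$, and Assumption 1 gives $x^k\to x^*$.

(iii) We may assume $x^*\in\operatorname{dom}\omega$, since otherwise the right side is $+\infty$. By Remark 1, we can apply (6), (7) and (5) with $\langle c^p,\cdot\rangle$ in place of $\psi$. They give

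$$\begin{aligned}\langle c^p,F(x^p)-F^*\rangle\le{}&\langle c^p,F(x^p)-F(x^{p+1})\rangle+(L-\ell)d_p\\&+\ell D(x^*,x^p)-\ell D(x^*,x^{p+1}).\end{aligned}$$

Cancel $\langle c^p,F(x^p)\rangle$, use $F(x^k)\preceq_C F(x^{p+1})$, and sum over $p<k$. $\square$

**Remark 2.** Weights exist, so (iii) is not vacuous. In Lemma 1, put $g=\ell(\nabla\omega(x)-\nabla\omega(x^+))$. For every $d\in\mathbb R^n$, the inequality $h(x-d)\le h(x)$ reads

$$\min_{c\in G}\langle JF(x)^Tc,d\rangle\le\langle g,d\rangle.$$

Thus $g$ cannot be strictly separated from the compact convex set $JF(x)^TG$, and so $g=JF(x)^Tc$ for some $c\in G$. This equation is the first-order condition for $c$ to be a weight.

### 4.2 Linear convergence

We now reach the main theorem. Assertions (i)–(iv) contain [1, Theorem 4], and (v) extends the linear rate to long steps.

**Theorem 3.** Suppose that $\{x\in\Omega:F(x)\preceq_C F(x^0)\}$ is bounded and that $F$ is $(\mu,C,e)$-strongly convex relative to $\omega$ with $\mu>0$. Let $x^*$ be any accumulation point of $\{x^k\}$. Then:

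(i) $F(x^k)\to F^*=F(x^*)$, and $F^*\preceq_C F(x^k)$ for all $k$.

(ii) If $\ell>L/(1+\alpha)$, then $\sum_kD(x^{k+1},x^k)<\infty$.

(iii) The point $x^*$ is weakly efficient. Under Assumption 1, $x^k\to x^*$.

(iv) If $\ell\ge L$, then
$$D(x^*,x^{k+1})\le\frac{\ell-\delta\mu}{\ell}\,D(x^*,x^k).$$

(v) For every $\ell$ satisfying (9),
$$\ell D(x^*,x^k)\le E_k(x^*)\le r^kE_0(x^*),\qquad r=\max\Big\{1-\frac1\kappa,\ 1-\frac{\delta\mu}{\ell}\Big\}<1.$$

*Proof.* Since (3) implies $C$-convexity, (i)–(iii) follow from Theorem 1(i), (ii) and Theorem 2(ii). By Proposition 1(iii), $x^*\in\operatorname{dom}\omega$. At $y=x^*$, inequality (12) reads

$$\kappa\,u(x^{k+1},x^*)+\ell D(x^*,x^{k+1})\le(\kappa-1)u(x^k,x^*)+(\ell-\delta\mu)D(x^*,x^k).$$

Both gaps are nonnegative by (i). If $\ell\ge L$, then $\kappa=1$, and (iv) follows. In general, the right side is at most $rE_k(x^*)$, which gives (v). $\square$

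The last result needs neither convexity nor a bounded level set. For $\ell\ge L$ we have $\kappa=1$, and it is [1, Theorem 5].

**Theorem 4.** If the vector Bregman-PL inequality holds at $\ell$, then

$$u_0(x^{k+1})\le\Big(1-\frac1{\kappa\,\tau(\ell)}\Big)u_0(x^k).$$

*Proof.* By (11), $u(x^{k+1},y)\le u(x^k,y)-v_\ell(x^k)/\kappa$ for every $y\in\Omega$. Take the supremum over $y$, and use $u_0(x^k)\le\tau(\ell)v_\ell(x^k)<\infty$. $\square$

**Remark 3.** The table shows what replaces each stage of the original analysis.

| Purpose | In [1] | Here |
|---|---|---|
| One-step estimate | Sion's theorem, identities for the weight, and a weighted inequality (Proposition 3, Lemmas 7 and 8) | Concavity of $h$, then the three-line chain of Lemma 3 |
| Weak efficiency | Contradiction using averaged weights and $\sum_k d_k<\infty$ | $k\to\infty$ in Theorem 2(i) |
| Convergence of the iterates | $\sum_k d_k<\infty$ and a quasi-Fejér lemma (Lemma 9) | $E_k(x^*)$ is nonincreasing |
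| Nonconvex stationarity | Continuity of $V_\ell$ (Proposition 4) and division by $\alpha$ | A limit at a fixed test point, valid also for $\alpha=0$ |

## 5 Conclusions

The convergence theory of the interior Bregman gradient method rests on two elementary facts: the three-point property of the subproblem, and the reverse triangle inequality (4) for the objective gap. Because the gap is the same function at every iteration, it telescopes and absorbs the error caused by long steps. This yields all the convergence theorems of [1] with their original constants, and linear rates throughout the range $\ell>L/(1+\alpha)$.
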